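# Characterizing Horizon-free Imitation Learning in Small Sample Regime: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning often matches an expert over a long horizon after seeing one trajectory. Xu, Li, Yu and Luo proved such a horizon-free guarantee on one class of Markov decision processes (MDPs) and showed that their algorithm loses it on another. We determine what is possible on every finite time-homogeneous MDP with known transitions, for every linear class of stationary rewards. As the horizon $H$ grows, the number of trajectories needed to keep the expected imitation gap bounded is $\Theta(1)$, $\Theta(\log H)$ or $\Theta(H)$. We give an exact condition for each case. The expert may be stochastic, history-dependent and suboptimal. With unrestricted rewards, the first case occurs exactly when every maximal end component can be reached with probability one, and then a single trajectory suffices. For near-optimal experts the third case disappears. The proof shows that, up to an additive constant, the minimax gap is $H$ times the minimax bias of a fixed estimation problem that retains only the irreversible part of the dynamics.

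## 1 Introduction

Imitation learning (IL) builds a policy from expert trajectories without observing rewards. Behavioral cloning fits the expert's actions directly, and its errors compound over the horizon [Ross and Bagnell, 2010]. Adversarial imitation learning (AIL) matches state-action distributions instead [Abbeel and Ng, 2004; Ho and Ermon, 2016]. On locomotion tasks it can come close to the expert with one trajectory, even at a horizon of 1000.

Xu et al. [2022] asked why so few trajectories suffice and why long horizons do no harm. They studied MDPs with reachable bad absorbing states (RBAS), where every non-expert action is immediately fatal. On these MDPs, AIL with the total variation distance (TV-AIL) has an expected imitation gap of at most one. They also showed that its gap is linear in $H$ when every state is absorbing and the initial state is random.Most tasks belong to neither class. Mistakes may be recoverable or only sometimes fatal, several gaits may be viable, and the demonstrator may be imperfect. Moreover, a lower bound for one algorithm does not show that a task is hard. This leaves a basic question.

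> Fix a task and let the horizon grow. How many trajectories does the best learner need to keep the imitation gap bounded?

### 1.1 Our Contribution

We answer this question for all finite time-homogeneous MDPs.

**Theorem 1** (Informal Statement of Theorem 3). *For every such MDP and every linear reward class, the required number of trajectories is $\Theta(1)$, $\Theta(\log H)$ or $\Theta(H)$. Two conditions that involve neither the horizon nor the sample size determine which.*

**Table 1.** Trajectories needed for a bounded expected gap, with unrestricted stationary rewards.

| Type | Example | Any expert | Near-optimal expert |
|---|---|---|---|
| I | RBAS MDPs with one bad state | $1$ | $1$ |
| II | Isolated absorbing states | $\Theta(\log H)$ | $\Theta(\log H)$ |
| III | An optional, irreversible gamble | $\Theta(H)$ | $\Theta(\log H)$ |

For unrestricted rewards, the first type can be read off the transition graph. Informally, a *region* is a maximal part of the MDP in which the agent can stay forever and move between any two states.

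**Theorem 2** (Informal Statement of Theorem 4). *If every region can be reached with probability one, then one trajectory of any expert gives a horizon-free gap. Otherwise no fixed number of trajectories does, for any learner.*

Thus horizon-free imitation does not require fatal mistakes, a deterministic expert or a mixing expert. It fails when chance can permanently keep the learner out of a region that the demonstrator entered.

Our analysis compresses a trajectory into a path of a fixed game, which we call the *skeleton*. All randomness inside regions costs only an additive constant. What remains is to estimate a point of a polytope with small bias, using an estimate that lies in the polytope. We show that the best bias is eventually zero, decays exponentially, or is of order $1/N$.

The results have three limitations. They concern the expected gap, as in Xu et al., but for stationary rewards. Their constants depend on the MDP and are not claimed to be polynomial in its size. Finally, our learner is AIL with a corrected target, rather than unmodified TV-AIL.

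Sections 2 and 3 give background. Section 4 presents the classification and its analysis, and Section 5 gives the lower bounds. All proofs are in the appendices.

## 2 Related Work

Rajaraman et al. [2020] established the worst-case rate $|\mathcal S|H^2/N$ for offline IL, up to a logarithm. They also showed that the expected gap for stochastic experts can be much smaller than the estimation error. With known transitions and deterministic experts they obtained $|\mathcal S|H^{3/2}/N$. Rajaraman et al. [2021] proved a lower bound of order $H^{3/2}/N$ that holds with constant probability, and Swamy et al. [2022] extended the algorithm to function approximation. The hard MDPs behind these minimax lower bounds change with $N$, so they do not determine the difficulty of a given task.

The bounds of Foster et al. [2024] and Li et al. [2025] are horizon-free when the total reward is normalized to one. With per-step rewards of order one, they contain a term of order $H/N$. For deterministic ergodic experts, the bound of Ciosek [2022] amounts to a gap of order $\sqrt H$ from one trajectory. Schlaginhaufen and Kamgarpour [2026] and Zhou et al. [2026] obtain $1/N$ rates for a KL risk and a regularized gap, respectively. The closest result to ours is that of Xu et al. [2022]. On RBAS MDPs it has a better constant and also allows time-varying transitions.

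Several of our tools have a history:

- Collapsing end components is standard in verification [de Alfaro, 1997; Brázdil et al., 2011].
- Approximating finite-horizon frequencies by a fixed polytope appears in Mannor and Tsitsiklis [2005].
- Our correction is a martingale control variate [Henderson and Glynn, 2002].
- Unbiased estimation with a constrained range goes back to Hoeffding [1984] and is related to Bernoulli factories for polytopes [Niazadeh et al., 2021].
- The last step of Appendix A.5 adapts a positive partition of unity from real algebra [Kuhlmann et al., 2005].

The form of our main result resembles the trichotomy of learning curves of Bousquet et al. [2021].

## 3 Preliminary

### 3.1 Markov Decision Process

An MDP consists of finite sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$ and an initial distribution $\rho$. We discard unreachable states. A policy may be randomized and history-dependent. For a horizon $H$, let $d^\pi(s,a)$ be the expected number of times that $\pi$ plays $(s,a)$. The value of $\pi$ for a reward $r$ is $V_r(\pi)=\langle r,d^\pi\rangle$, and $V_r^*=\max_\pi V_r(\pi)$.

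Fix a linear space $\mathcal F$ of functions on $\mathcal S\times\mathcal A$, and put
$$\mathcal R=\{r\in\mathcal F:\|r\|_\infty\le1\},\qquad \|z\|=\max_{r\in\mathcal R}\langle r,z\rangle\le\|z\|_1 .$$
We identify vectors at distance zero, so $\|\cdot\|$ is a norm. Rewards are *unrestricted* if $\mathcal F$ contains all functions.

The letters $c,C$ and the notation $O(\cdot)$ refer to positive constants that depend only on the MDP and $\mathcal F$. Their values may change between lines.

### 3.2 Imitation Learning

The learner knows $P,\rho,\mathcal F$ and $H$. It receives $N\ge1$ independent trajectories of an expert $\pi^E$ and returns a policy $\hat\pi$. The minimax expected imitation gap is
$$G(N,H)=\inf_{\text{learner}}\ \sup_{\pi^E,\ r\in\mathcal R}\Big(V_r(\pi^E)-\mathbb E V_r(\hat\pi)\Big)=\inf_{\text{learner}}\ \sup_{\pi^E}\big\|d^{\pi^E}-\mathbb E\,d^{\hat\pi}\big\| .$$
For a tolerance $\Delta$, let $N_\Delta(H)$ be the least $N$ with $G(N,H)\le\Delta$.

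### 3.3 Adversarial Imitation Learning

Given a target vector $\tilde d$, AIL solves
$$\min_\pi\max_{r\in\mathcal R}\ \langle r,\tilde d-d^\pi\rangle=\min_\pi\|\tilde d-d^\pi\|.\tag{1}$$
The usual target is the vector of average empirical counts. Our learners solve (1) with a different target.

## 4 A Classification of Horizon-free Imitation

### 4.1 Regions and the Skeleton

An *end component* is a nonempty set of state-action pairs whose transitions stay among its states and connect them strongly. A *region* is a maximal end component. Different regions have disjoint state sets. A pair is *internal* if it belongs to a region, and is an *exit pair* otherwise.

For a region $B$, let $U_B$ be the polytope of stationary distributions on its pairs:
$$U_B=\Big\{\mu\ge0:\ \sum_{b\in B}\mu(b)=1,\quad \sum_{(s,a)\in B}\mu(s,a)\big(\delta_s-P(\cdot|s,a)\big)=0\Big\}.$$

**Definition 1** (Skeleton). The nonterminal nodes of the skeleton are a root, the regions, and the states that lie in no region. Its actions are as follows.

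- The root has one action, which moves to the node of a state drawn from $\rho$.
- Each exit pair $(s,a)$ is an action at the node of $s$. It moves to the node of a state drawn from $P(\cdot|s,a)$.
- Each vertex $\mu$ of $U_B$ is a *stop action* at $B$. It moves to a terminal node with vector payoff $\mu$.

We use two standard facts [de Alfaro, 1997; Puterman, 1994].

- **(F1)** The skeleton has no end component. Hence its expected duration is at most $C$ under every policy. The same bound holds for the expected number of exit pairs played by any policy of the MDP.
- **(F2)** Each vertex of $U_B$ is the stationary distribution of a deterministic policy on one recurrent class.

Let $\Omega$ be the countable set of possible paths from the root to a terminal node, and let $x(\omega)$ be the payoff of a path. We identify a skeleton policy with its path law $Q$ and write
$$\theta(Q)=\mathbb E_Q\,x(\omega),\qquad K=\{\theta(Q):Q\text{ is a policy}\}.$$
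The set $K$ is a polytope, generated by the deterministic stationary policies. Define
$$g(N)=\inf_{Y:\Omega^N\to K}\ \sup_Q\ \|\mathbb E_QY-\theta(Q)\| ,$$
where the $N$ paths are independent with law $Q$. The payoff $x(\omega)$ is unbiased, but it need not lie in $K$, because a single path can be lucky.

A path is *optimal for $r$* if it has positive probability under some policy that maximizes $\langle r,\theta(Q)\rangle$.

**Definition 2** (Revealing). The skeleton is *revealing* if, for every path $\omega$, the rewards for which $\omega$ is optimal have a common maximizer in $K$.

**Definition 3** (Locally estimable). For a vertex $v$ of $K$, let
$$T_v=\{v+\lambda(z-v):z\in K,\ \lambda\ge0\}.$$
The skeleton is *locally estimable* if, for every vertex $v$, there is a bounded $Y_v:\Omega\to T_v$ with $\mathbb E_QY_v=\theta(Q)$ for all policies $Q$.

The first condition says that one optimal path is enough to act optimally. The second asks for an unbiased one-path estimate that respects only the constraints active at $v$.

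### 4.2 Main Results

**Theorem 3** (Trichotomy). *For every MDP and reward space, exactly one of the following holds. The bounds are uniform in $H$.*

- **Type I.** *The skeleton is locally estimable and revealing. There is an $N_0$ such that $G(N,H)\le C$ for all $N\ge N_0$.*
- **Type II.** *The skeleton is locally estimable and not revealing. For all $N$,*
$$cHe^{-CN}-C\le G(N,H)\le CHe^{-cN}+C .$$
- **Type III.** *The skeleton is not locally estimable. For all $N$,*
$$cH/N-C\le G(N,H)\le CH/N+C .$$

*For every sufficiently large constant $\Delta$, the sample size $N_\Delta(H)$ is respectively $\Theta(1)$, $\Theta(\log H)$ or $\Theta(H)$ as $H\to\infty$.*

**Theorem 4** (One Trajectory). *Suppose that rewards are unrestricted and $|\mathcal A|\ge2$. The following are equivalent.*

1. *For every region, some policy eventually enters it with probability one.*
2. *$\sup_H G(1,H)<\infty$.*
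3. *$G(N,H)=o(H)$ for some fixed $N$.*

*If they fail, every learner has gap at least $cHe^{-CN}-C$ for some reward and some deterministic stationary expert whose value is within $C$ of optimal.*

**Remark 1.** Condition 1 depends only on which transitions are possible, and can be checked by almost-sure reachability algorithms. It covers all communicating MDPs. It also covers every MDP whose only regions are a terminal state and one region containing the initial states. Such a model allows several gaits, recoverable mistakes, and falls that are delayed or random.

**Remark 2.** Time-homogeneous RBAS MDPs with one bad state are a special case. Apply Theorem 4 to the reward that equals $-1$ on pairs the RBAS expert never plays and $0$ elsewhere. The learner plays at most $C$ such pairs in expectation, and every step from its first mistake onward is of this kind. A coupling with the expert then bounds the gap by $C$ for all time-dependent rewards in $[0,1]$.

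**Remark 3.** These guarantees do not come from accurate estimation. In a one-state MDP with an expert who tosses a fair coin, the empirical counts have error of order $\sqrt{H/N}$. Theorem 4 bounds the expected gap, and the realized gap can still fluctuate in either direction.

### 4.3 Toward a Skeleton Analysis

The first step removes the horizon.

**Proposition 1.** *For all $N$ and $H$, we have $|G(N,H)-H\,g(N)|\le C$.*

In particular, the minimax gap at a fixed $N$ is either bounded or linear in $H$.

The difficulty lies inside the regions. During a visit of length $n$, the observed counts can violate flow conservation by order $\sqrt n$. Projecting them onto $nU_B$ can turn this noise into bias. We cancel the noise with mean-zero corrections, placed on the pairs that have been played most often. The corrected counts then have only a bounded expected negative part, whatever the expert does (Lemma 1).

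**Algorithm 1** (AIL with a skeleton target).

1. Correct the counts of each visit to a region, as in Lemma 1.
2. Compress each trajectory into a skeleton path, as in Lemma 2.
3. Compute an estimate $Y\in K$ from the $N$ paths.
4. Solve (1) with target $HY$.

The second step constructs the estimate.

**Proposition 2.**

- *(a) We always have $g(N)\le C/N$.*
- *(b) If the skeleton is locally estimable, then $g(N)\le Ce^{-cN}$.*
- *(c) If it is also revealing, then $g(N)=0$ for all large $N$.*

For (a) and (b), half of the paths identify the constraints of $K$ that are nearly active. The other half give an unbiased estimate adapted to those constraints. Part (c) is harder, since the estimate must lie in $K$ on every dataset. We build unnormalized estimates near each vertex and combine them through a polynomial identity that makes their total weight exactly one.

### 4.4 Extensions

#### 4.4.1 When the Expert Is Nearly Optimal

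For good experts, only the revealing condition matters.

**Theorem 5.** *There is a learner such that, for every expert and every $r\in\mathcal R$,*
$$V_r^*-\mathbb EV_r(\hat\pi)\le C\big(1+V_r^*-V_r(\pi^E)+He^{-cN}\big).$$
*If the skeleton is revealing, the last term can be removed, already for $N=1$. Otherwise, every learner has gap at least $cHe^{-CN}-C$ for some reward and some expert within $C$ of optimal.*

The variable $V_r^*-V_r(\hat\pi)$ is nonnegative. Markov's inequality therefore turns these upper bounds into bounds on the realized gap.

#### 4.4.2 When the Transitions Are Unknown

Suppose that estimates of $\rho$ and of each row of $P$ have total variation error at most $\varepsilon$. By coupling, replacing the true model with the estimate changes the gap of any fixed learner by at most $6NH^2\varepsilon$. A learner within one of minimax for the estimated model thus has true gap at most $G(N,H)+1+12NH^2\varepsilon$.

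For $H>|\mathcal S|$, a uniformly random episode samples each row with probability at least $c$. Polynomially many such episodes in $N$ and $H$ give $\varepsilon\le1/(NH^2)$ with probability at least $1-1/H$. Hence Theorems 3 and 4 also hold when reward-free interaction replaces knowledge of the model.

## 5 Beyond Horizon-free MDPs

Each of the two conditions gives a lower bound when it fails.

**Proposition 3.**

- *(a) Suppose that the skeleton is not revealing. Then for every $Y:\Omega^N\to K$ there are $r\in\mathcal R$ and an $r$-optimal policy $Q$ with $\langle r,\theta(Q)-\mathbb E_QY\rangle\ge ce^{-CN}$. In particular, $g(N)\ge ce^{-CN}$.*
- *(b) If the skeleton is not locally estimable, then $g(N)\ge c/N$.*

Theorem 3 follows from Propositions 1, 2 and 3. The next examples show that the remaining types occur.

**Example 1** (Isolated absorbing states). Take at least two states, all absorbing, with at least two actions and unrestricted rewards. This is the hard class of Xu et al. The polytope $K$ is a product of simplices, so it is simple. Simple polytopes give locally estimable skeletons (Appendix A.3). No region can be reached surely, so the MDP is of type II.

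**Example 2** (An optional gamble). There are two actions and rewards are unrestricted. From the initial state, one action leads to an absorbing state $s^0$. The other leads to absorbing states $s^1$ and $s^2$ with equal probability.

Let $v$ be a vertex of $K$ concentrated on $s^0$. Points of $T_v$ have nonnegative coordinates on $s^1$ and $s^2$, and equal total mass on these two states. Suppose that $Y_v$ exists. A path that stops in $s^1$ is compatible with either deterministic choice at $s^2$. Unbiasedness and nonnegativity force both $s^2$-coordinates of $Y_v$ to vanish on this path, so its $s^1$-coordinates vanish too. The same holds for paths that stop in $s^2$. This contradicts unbiasedness for a policy that gambles, so the MDP is of type III.

Intuitively, an expert who gambles with probability $1/N$ often shows the learner only one of the two outcomes.

**Example 3** (Shared features). Take two absorbing states with initial probabilities $p$ and $1-p$. Their two actions have rewards $\pm w$ and $\pm pw$, respectively, for an unknown $w\in[-1,1]$.

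Here $K$ is an interval and every optimal path reveals the sign of a nonzero $w$. Restricting the rewards has therefore changed type II into type I. However, one trajectory may not suffice. Two experts that differ only in the first state have means $2p$ apart, and their datasets are within $Np$ in total variation. Since $K$ has length at most $4p$, we need $N_0\ge1/(2p)$.

## 6 Conclusion

On a finite time-homogeneous MDP, the demonstrations needed for a bounded expected gap are determined by the irreversible part of the dynamics. Their number is constant, logarithmic or linear in the horizon. With unrestricted rewards, one trajectory suffices whenever any fixed number does.

We have not determined the best constants, or the complexity of deciding local estimability. The classification for continuous state spaces also remains open.

## References

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
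- O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. STOC, 2021.
- T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera. Two views on multiple mean-payoff objectives in Markov decision processes. LICS, 2011.
- K. Ciosek. Imitation learning by reinforcement learning. ICLR, 2022.
- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford, 1997.
- D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- S. Henderson and P. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.*, 2002.
- J. Ho and S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.
- W. Hoeffding. Range preserving unbiased estimators in the multinomial case. *JASA*, 1984.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
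- S. Kuhlmann, M. Marshall and N. Schwartz. Positivity, sums of squares and the multi-dimensional moment problem II. *Adv. Geom.*, 2005.
- S. Li, D. Zhou and W. Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487, 2025.
- S. Mannor and J. Tsitsiklis. On the empirical state-action frequencies in Markov decision processes under general policies. *Math. Oper. Res.*, 2005.
- R. Niazadeh, R. Paes Leme and J. Schneider. Combinatorial Bernoulli factories: matchings, flows, and other polytopes. STOC, 2021.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
- N. Rajaraman, Y. Han, L. Yang, K. Ramchandran and J. Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.
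- S. Ross and D. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- G. Swamy et al. Minimax optimal online imitation learning via replay estimation. NeurIPS, 2022.
- T. Xu, Z. Li, Y. Yu and Z.-Q. Luo. Understanding adversarial imitation learning in small sample regime: a stage-coupled analysis. arXiv:2208.01899, 2022.
- H. Zhou, S. Li, A. Braverman and W. Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## Appendix A. Proof of Results in Section 4

We use Hoffman's bound [1952]: the distance from a point to a nonempty polyhedron is at most a constant times its total constraint violation. The constant depends on the constraint matrix and the norm, but not on the right-hand side.

### A.1 Correcting a Visit to a Region

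A *visit* begins when the agent is in a region, either initially or just after an exit pair. It consists of the internal pairs played before the next exit pair or the end of the episode, and may be empty. We append a simulated state $s_{H+1}$ to each trajectory.

**Lemma 1.** *From a visit to $B$ with length $n$ and count vector $c_n$, one can compute $\hat\mu\in U_B$ such that*
$$\big\|\mathbb E[n\hat\mu-c_n]\big\|_1\le C .$$
*This holds for every policy, conditionally on any history preceding the visit.*

*Proof.* Write the visit as $s_1,b_1,\dots,b_n,s_{n+1}$, where $b_t$ is the pair played at time $t$. Let $c_t(b)$ count the occurrences of $b$ among $b_1,\dots,b_t$. For $b=(s,a)\in B$, put
$$\alpha_b=(\delta_s-P(\cdot|b),\,1),\qquad \xi_t=\delta_{s_{t+1}}-P(\cdot|b_t).$$
The vectors $\alpha_b$ span $\{z:\sum_sz(s)=0\}\times\mathbb R$, where $s$ ranges over the states of $B$. Indeed, suppose that $(f,\gamma)$ annihilates them all. Averaging over a point of $U_B$ gives $\gamma=0$. The set where $f$ is maximal is then closed under all transitions of $B$, so $f$ is constant.

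**The correction.** After $b_t$ is chosen, order $B$ by decreasing $c_t$, with a fixed tie-breaking rule. Select a basis $I_t$ greedily in this order. Let $\lambda_t$ be the vector supported on $I_t$ with $\sum_b\lambda_t(b)\alpha_b=(\xi_t,0)$, and set
$$\tilde c=c_n-\sum_{t\le n}\lambda_t .$$
Both $I_t$ and the event $\{t\le n\}$ are determined before $s_{t+1}$ is drawn. Hence
$$\mathbb E\tilde c=\mathbb Ec_n,\qquad \sum_b\tilde c(b)\alpha_b=(\delta_{s_1}-\delta_{s_{n+1}},\,n).$$
We show below that $\mathbb E\,\tilde c(b)_-\le C$ for each $b$. Hoffman's bound then places $\tilde c$ within expected distance $C$ of $nU_B$. Taking $n\hat\mu$ to be a nearest point proves the lemma.

**The negative part.** Fix $b$ and a basis $I\ni b$. Let $(f,\gamma)$ be the functional giving the $b$-coordinate in this basis. Call a pair $b'$ *neutral* if this functional vanishes on $\alpha_{b'}$. Let $m_t$ count the non-neutral pairs played up to time $t$, and put
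$$Z_t=\sum_{i\le t}\mathbf 1\{I_i=I\}\langle f,\xi_i\rangle .$$
When $I_t=I$, every pair preceding $b$ in the order is spanned by earlier basis elements, so it is neutral. Therefore
$$I_t=I\quad\Longrightarrow\quad m_t\le|B|\,c_t(b).\tag{2}$$

Set $\psi=-f^2$ if $\gamma=0$, and $\psi=-\|f\|_\infty^2f/\gamma$ otherwise. A neutral pair $b'=(s,a)$ satisfies $f(s)-Pf(b')=-\gamma$. In both cases this gives
$$\operatorname{Var}_{P(\cdot|b')}(f)\le\psi(s)-P\psi(b').\tag{3}$$

Consider the conditionally centered variable
$$X_t=\langle\eta\mathbf 1\{I_t=I\}f+2\eta^2\psi,\ \xi_t\rangle .$$
The function $\psi$ is a Lipschitz function of $f$. For a small enough constant $\eta>0$, we therefore have $|X_t|\le1$ and $\mathbb E_tX_t^2\le2\eta^2\operatorname{Var}_{P(\cdot|b_t)}(f)$. Here $\mathbb E_t$ conditions on the history through $b_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{X_t}\le\exp\big(2\eta^2\operatorname{Var}_{P(\cdot|b_t)}(f)\big).$$
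Let $C_1=2\|f\|_\infty^2+4\|\psi\|_\infty$. By (3), the process
$$\exp\big(\eta Z_t+2\eta^2\psi(s_{t+1})-C_1\eta^2m_t\big),$$
stopped at $n$, is a supermartingale. The maximal inequality for nonnegative supermartingales shows that
$$R_I=\max_{0\le t\le n}(Z_t-C_1\eta m_t)$$
has mean at most $1/\eta+4\eta\|\psi\|_\infty$.

Apply (2) at the last time with $I_t=I$. If there is no such time, $Z_n=0$. In either case,
$$Z_n\le C_1\eta|B|\,c_n(b)+R_I .$$
Sum over the finitely many bases containing $b$, with $\eta$ small enough that the coefficients of $c_n(b)$ sum to at most one. We obtain $\sum_t\lambda_t(b)\le c_n(b)+\sum_IR_I$. Thus $\mathbb E\,\tilde c(b)_-\le C$. ∎

### A.2 Proof of Proposition 1

**Lemma 2** (Compression). *There is a randomized map from trajectories to skeleton paths with the following property. Under any policy $\pi$, the output has the law $Q$ of a skeleton policy, and $\|H\theta(Q)-d^\pi\|\le C$.*

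*Proof.* Draw $U$ uniformly from $\{1,\dots,H\}$. Copy the nodes and exit pairs of the trajectory until the visit containing its $U$-th internal pair. Stop there at a random vertex whose mean is that visit's $\hat\mu$. If there are fewer than $U$ internal pairs, copy everything and finish by simulating a fixed skeleton policy.

Whether an exit pair is copied is determined before its outcome is drawn. Every transition of the output therefore has the correct law, conditionally on the output so far. So the output is the path of a skeleton policy.

Let $e$ be the number of exit pairs in the trajectory. There are at most $e+1$ visits, and $\mathbb Ee\le C$ by (F1). Visit $k$ is selected with probability $n_k/H$, and the fallback with probability $e/H$. Hence
$$H\theta(Q)=\mathbb E\sum_kn_k\hat\mu_k+O(1).$$
Apply Lemma 1 at the start of each visit. The right side is the expected count of internal pairs plus $O(1)$, which is $d^\pi+O(1)$. ∎

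**Lemma 3** (Expansion). *For every skeleton policy $Q$ there is a policy $\pi_Q$ with $\|d^{\pi_Q}-H\theta(Q)\|\le C$. A trajectory of $\pi_Q$ can be simulated from a path of $Q$ without knowing $Q$. If $Q$ is deterministic and stationary, so is $\pi_Q$.*

*Proof.* Let $Q$ choose skeleton actions from the skeleton history. To carry out an exit pair $(s,a)$, move to $s$ inside the current region, if necessary, and play $a$. To carry out a stop action $\mu$, move to its recurrent class and follow the policy in (F2) forever.

Use fixed deterministic stationary policies for these movements. They can be chosen to have bounded expected duration, because regions are strongly connected. By (F1), the expected time before the final recurrent class is reached is at most $C$. For a finite irreducible chain, expected counts over $n$ steps differ from $n\mu$ by $O(1)$. This proves the bound.

Given the skeleton path, the remaining randomness consists of internal transitions and the state at which each node is entered. Their conditional laws do not depend on $Q$. ∎

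*Proof of Proposition 1.* Run Algorithm 1 with any $K$-valued estimator $Y$. Lemma 3 gives $\|d^{\hat\pi}-HY\|\le C$. By Lemma 2, the gap is at most $H\|\mathbb E_QY-\theta(Q)\|+C$. Thus $G\le Hg+C$.

Conversely, fix a learner. Expand $N$ skeleton paths into trajectories and run the learner on them. By Lemma 2, $d^{\hat\pi}/H$ is within $C/H$ of $K$. Project it onto $K$ and average over the auxiliary randomness. This defines $Y:\Omega^N\to K$ with
$$\big\|\big(d^{\pi_Q}-\mathbb E\,d^{\hat\pi}\big)-H\big(\theta(Q)-\mathbb E_QY\big)\big\|\le C\quad\text{for all }Q.\tag{4}$$
Thus $G\ge Hg-C$. ∎

### A.3 Estimating the Constraints of $K$

If $K$ is a point, both conditions hold and $g=0$. Otherwise, in the proofs of Propositions 2 and 3(b), we replace each payoff by an affine projection onto the affine hull of $K$. This leaves every $\theta(Q)$ unchanged. We may then regard $K$ as full-dimensional, and write
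$$K=\{z:\ell_j(z)\ge0,\ j\in J\}$$
with one affine function $\ell_j$ for each facet.

**Lemma 4.** *For each $j$ there is a bounded $A_j:\Omega\to[0,\infty)$ with $\mathbb E_QA_j=\ell_j(\theta(Q))$ for all policies $Q$. Moreover, $A_j(\omega)\ge c$ unless $\omega$ is optimal for the linear part of $-\ell_j$.*

*Proof.* Let $w(u)$ be the minimum expected value of $\ell_j(x)$ from node $u$. It is zero at the root. Give action $a$ the cost $Pw(u,a)-w(u)\ge0$, and let $X_t$ be the cost accumulated before reaching $u_t$. Then $X_t-w(u_t)$ is a martingale under every policy.

Let $\tau$ be the first time that the path ends or $X_t\ge1+2\|w\|_\infty$. Put
$$A_j=X_\tau-w(u_\tau)+\ell_j(x).$$
The stopped martingale is bounded, so $A_j$ is bounded and unbiased. If $u_\tau$ is terminal, $A_j$ is the total cost. Otherwise $A_j\ge1$. Positive action costs are bounded away from zero. A path of zero cost is optimal, since a policy can follow it and take zero-cost actions elsewhere. ∎

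Suppose that $K$ is simple, meaning that exactly $\dim K$ facets meet at each vertex $v$. The equations $\ell_j(Y_v)=A_j$ for these facets define a valid $Y_v$. The skeleton is then locally estimable.

### A.4 Proof of Proposition 2(a) and 2(b)

Since $g$ is bounded and nonincreasing, assume $N=2n$. Let $\hat A_j$ and $\bar A_j$ be the averages of $A_j$ over the first and second halves of the paths. Abbreviate $l_j=\ell_j(\theta(Q))$. Boundedness and nonnegativity give $\operatorname{Var}(A_j)\le Cl_j$.

**Part (a).** Order the facets by increasing $\hat A_j$, and greedily select a basis $I$ of their linear parts. Define $Y$ by $\ell_i(Y)=\bar A_i$ for $i\in I$. It is unbiased conditionally on the first half.

The error $e_j=\ell_j(Y)-l_j$ is a combination, with bounded coefficients, of the errors $\bar A_i-l_i$ with $\hat A_i\le\hat A_j$. Hence
$$\mathbb Ee_j^2\le\frac Cn\sum_il_i\Pr(\hat A_i\le\hat A_j)\le\frac Cn\Big(l_j+\frac1n\Big).$$
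For the last step, terms with $l_i\le2l_j$ are immediate. For the others, Chebyshev's inequality bounds the probability by $C/(nl_i)$. It follows that
$$\mathbb E\,\ell_j(Y)_-\le\mathbb E(|e_j|-l_j)_+\le\frac1n+\frac{\mathbb Ee_j^2}{4(l_j+1/n)}\le\frac Cn .$$
By Hoffman's bound, projecting $Y$ onto $K$ introduces bias at most $C/n$.

**Part (b).** By compactness, there is $\eta>0$ such that, for every $z\in K$, the facets with $\ell_j(z)\le3\eta$ share a vertex. Choose a vertex $v$ on all facets with $\hat A_j\le2\eta$, or an arbitrary vertex if none exists. Let $Y$ be the average of $Y_v$ over the second half. It is bounded and unbiased, and it satisfies every constraint active at $v$.

With probability at least $1-Ce^{-cn}$, we have $|\hat A_j-l_j|\le\eta$ for all $j$. In that case the required vertex exists, and every facet not containing it has $l_j>\eta$. Hoeffding's inequality for the second half now gives $\Pr(Y\notin K)\le Ce^{-cn}$. Project $Y$ onto $K$. ∎

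### A.5 Proof of Proposition 2(c)

The common maximizers in Definition 2 form a face of $K$. Choose a vertex $v(\omega)$ of this face, and let $\Omega_v=\{\omega:v(\omega)=v\}$. By Lemma 4,
$$\omega\in\Omega_v\ \text{ and }\ \ell_j(v)>0\quad\Longrightarrow\quad A_j(\omega)\ge c.\tag{5}$$

Let $\hat\ell_j$ be the linear function with $\hat\ell_j(1,z)=\ell_j(z)$. For $J'\subseteq J$, define the cone
$$\hat K(J')=\{(w,z):w\ge0,\ \hat\ell_j(w,z)\ge0\text{ for }j\in J'\}.$$
Write $\hat K=\hat K(J)$, so that $(1,z)\in\hat K$ exactly when $z\in K$.

A *statistic* is a bounded function of finitely many paths. We take means with the paths drawn independently from an arbitrary distribution $\nu$ on $\Omega$, which need not be a policy. We use three terms.

- A vector statistic $Z$ with first coordinate $W$ is *balanced* if $\mathbb E_QZ=(\mathbb E_QW)(1,\theta(Q))$ for every policy $Q$.
- A function $q(\nu)$ is *attainable* if some balanced $\hat K$-valued statistic has $\mathbb E_\nu W=q(\nu)$ for every $\nu$.
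- A function of $\nu$ is a *multiplier* if it is the mean of a nonnegative statistic.

Sums of attainable functions are attainable. So is the product of an attainable function and a multiplier, by using disjoint paths.

It suffices to show that the constant $1$ is attainable. Indeed, average the corresponding statistic over permutations of its paths. The identity $\mathbb E_\nu W=1$ holds for all finitely supported $\nu$, so comparing polynomial coefficients gives $W\equiv1$. The statistic then has the form $(1,Y)$, where $Y$ is unbiased and lies in $K$.

**Step I: a statistic for each vertex.** Fix $v$. For a statistic, let $\chi$ indicate that all of its paths lie in $\Omega_v$. We construct a balanced $Z$ and a constant $\beta>0$ with
$$Z-\beta\chi\,(1,v)\in\hat K(J'),\tag{6}$$
enlarging $J'$ one facet at a time. Initially $J'$ consists of the facets through $v$, and we take $Z=(1,Y_v)$ and $\beta=1$.

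To add a facet $j$, note that $\ell_j(v)>0$. Let $R$ denote the vector in (6), and put
$$Z^-=R\,\mathbf 1\{\hat\ell_j(R)<0\},\qquad Z^+=Z-Z^- .$$
Using independent copies $Z_1,Z_2$ and one further path $\omega$, define
$$\tilde Z=\big[\hat\ell_j(Z_2^+)Z_1^--\hat\ell_j(Z_1^-)Z_2^+\big]+W_1A_j(\omega)Z_2^+ .$$
The bracket is a nonnegative combination of vectors in $\hat K(J')$, and $\hat\ell_j$ vanishes on it. Both $(1,v)$ and $Z_2^+-\beta\chi_2(1,v)$ lie in $\hat K(J'\cup\{j\})$. Also $W_1\ge\beta\chi_1$. By (5), $\tilde Z$ satisfies (6) for $J'\cup\{j\}$, with constant $c\beta^2$.

Under a policy, balance of $Z$ gives
$$\mathbb EW\cdot\mathbb EA_j=\hat\ell_j(\mathbb EZ^+)+\hat\ell_j(\mathbb EZ^-).$$
Therefore $\mathbb E\tilde Z=\hat\ell_j(\mathbb EZ^+)\,\mathbb EZ$, and $\tilde Z$ is balanced.

When $J'=J$, we have a balanced $\hat K$-valued statistic $Z$ of some number $k_v$ of paths. Let $q_v$ be its attainable function. Since $Y_v$ is bounded and lies in $T_v$, there is $\epsilon_v>0$ such that $\beta(1,v)+\epsilon_v(1,Y_v)\in\hat K$ on every path. Add $\epsilon_v\chi\,(1,Y_v)$ to $Z$, evaluating $Y_v$ on a fresh path. This shows that
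$$q_v\quad\text{and}\quad q_v+\epsilon_v\,\nu(\Omega_v)^{k_v}\quad\text{are both attainable.}$$

**Step II: combining the vertices.** Expand $1=(\sum_v\nu(\Omega_v))^{\sum_vk_v}$. Each monomial is divisible by some $\nu(\Omega_v)^{k_v}$. Hence
$$1=\sum_vp_v\,\nu(\Omega_v)^{k_v}$$
for multipliers $p_v$. With $q=\sum_vp_vq_v/\epsilon_v$, both $q$ and $q+1$ are attainable.

**Step III: normalizing.** Let the integer $M\ge1$ bound the first coordinate of the statistic for $q$. Then $p=1-q/M$ is the mean of a $[0,1]$-valued statistic. So $p^i$ and $1-p^i$ are multipliers for all $i$, and so is
$$s=\frac1M\sum_{i=0}^{M-1}p^i(1-p^{M-i})=\frac1M\sum_{i=0}^{M-1}p^i-p^M .$$
Since $q=M(1-p)$, we have $sq=1-p^M-p^Mq$. Thus $1=sq+p^M(q+1)$ is attainable. ∎

### A.6 Proof of Theorem 4

A region can be entered with probability one in the MDP exactly when it can in the skeleton. One direction records the exit pairs of a policy. The other uses the construction in Lemma 3.

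Under condition 1, every terminal payoff lies in $K$. The estimate $Y=x(\omega)$ gives $g(1)=0$, so condition 2 follows from Proposition 1. Condition 2 implies condition 3.

Now suppose that the maximum probability of reaching a region $B$ is $q<1$. All states are reachable, so $q>0$. Take a skeleton policy that stops in $B$ with probability $q$. Whenever it would stop elsewhere, let it continue with exit pairs until none is available. By maximality of $q$, this continuation cannot reach $B$. By (F1), the modified policy stops with positive probability in some region $B'\ne B$ that has no exit pairs.

Let $r=\mathbf 1_B+\epsilon\mathbf 1_{B'}$. For small $\epsilon>0$, every maximizer of $r$ over $K$ first maximizes the mass on $B$, and then the mass on $B'$. It therefore has positive mass on both.

Take a deterministic stationary $r$-optimal skeleton policy, and one of its paths $\omega$ that stops in $B$. This path never visits $B'$. For distinct actions $a^1,a^2$, define
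$$r_i(s,a)=\mathbf 1_B(s,a)+\epsilon\,\mathbf 1_{B'}(s,a)\,\mathbf 1\{a=a^i\}.$$
All actions are internal in $B'$, so $U_{B'}$ has a vertex supported on action $a^i$. Let $Q_i$ use this vertex at $B'$ and otherwise agree with the chosen policy. Its value for $r_i$ equals the optimal value for $r\ge r_i$. Thus $Q_i$ is $r_i$-optimal, and $\omega$ is optimal for both $r_1$ and $r_2$.

A common maximizer of $r_1$ and $r_2$ would also maximize $r$. Its positive mass on $B'$ would have to lie entirely on $a^1$ and entirely on $a^2$, which is impossible.

Apply the proof of Proposition 3(a) to these two policies, and then apply (4). This gives the stated lower bound and rules out condition 3. By Lemmas 2 and 3, the experts $\pi_{Q_i}$ are deterministic, stationary and within $C$ of optimal. ∎

### A.7 Proof of Theorem 5

Let $w_r(u)$ be the optimal skeleton value at node $u$. Define
$$\delta_r(u,a)=w_r(u)-Pw_r(u,a)\ge0,\qquad \operatorname{Reg}_r(z)=\max_{z'\in K}\langle r,z'-z\rangle .$$
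Telescoping gives
$$\operatorname{Reg}_r(\theta(Q))=\mathbb E_Q\sum_t\delta_r(u_t,a_t).\tag{7}$$
Lemmas 2 and 3 give $V_r^*=H\max_{z\in K}\langle r,z\rangle+O(1)$. For the upper bounds, it therefore suffices to find a $K$-valued estimate with
$$\mathbb E_Q\operatorname{Reg}_r(Y)\le C\operatorname{Reg}_r(\theta(Q))+Ce^{-cN},$$
without the last term in the revealing case.

**Revealing skeletons.** Let $\sigma$ be the set of node-action pairs on the observed path, and put $D_\sigma(r)=\sum_{(u,a)\in\sigma}\delta_r(u,a)$. The path is optimal for $r$ exactly when $D_\sigma(r)=0$. Output a common maximizer $v_\sigma$ of these rewards.

The space $\mathcal F$ is covered by finitely many polyhedral cones on which every $w_r(u)$ is linear in $r$. On each cone, $D_\sigma(r)$ and $\operatorname{Reg}_r(v_\sigma)$ are linear and nonnegative. The second vanishes whenever the first does. Comparing them on the finitely many generators gives $\operatorname{Reg}_r(v_\sigma)\le CD_\sigma(r)$. There are finitely many sets $\sigma$, so (7) completes the proof.

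**General skeletons.** Let $f(u,a)$ be the probability that $Q$ ever plays $(u,a)$. Consider the deterministic stationary policy that maximizes $f(u,\cdot)$ at each node. Under $Q$, a successor $u'$ of $(u,a)$ is visited with probability at least $f(u,a)P(u'|u,a)$. By induction along shortest paths, every pair reachable under the chosen policy has $f\ge\eta$, for a constant $\eta>0$.

The learner selects a deterministic stationary policy whose reachable pairs each occur in at least a fraction $\eta/2$ of the paths. It outputs this policy's mean payoff, or any point of $K$ if there is no such policy.

With probability at least $1-Ce^{-cN}$, such a policy exists and its reachable pairs all have $f\ge\eta/4$. By (7), each of these pairs has $\delta_r\le(4/\eta)\operatorname{Reg}_r(\theta(Q))$. Applying (7) and (F1) to the selected policy proves the upper bound.

The lower bound follows from Proposition 3(a) and (4). ∎

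## Appendix B. Proof of Results in Section 5

### B.1 Proof of Proposition 3(a)

Some path $\omega$ is optimal for a family of rewards with no common maximizer. Since $K$ has finitely many faces, a finite subfamily $r_1,\dots,r_m\in\mathcal R$ has the same property. Choose $r_i$-optimal policies $Q_i$ with $Q_i(\omega)\ge p>0$.

By compactness, every $z\in K$ has $\langle r_i,\theta(Q_i)-z\rangle\ge c$ for some $i$. Apply this to $z=Y(\omega,\dots,\omega)$. The quantity $\langle r_i,\theta(Q_i)-Y\rangle$ is always nonnegative, so its mean under $Q_i$ is at least $cp^N$. ∎

### B.2 Proof of Proposition 3(b)

We show that $\liminf_NNg(N)=0$ implies local estimability. This suffices because $g$ is nonincreasing.

Fix a vertex and translate it to the origin. Its tangent cone $T$ is pointed. Choose a linear function $\kappa$ with $\kappa(z)\ge\|z\|$ on $T$, and a policy $Q_0$ with $\theta(Q_0)=0$.

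Let $Y$ be a symmetric $K$-valued estimate of $N\ge2$ paths with bias at most $\beta$, where $0<N\beta\le1$. For a policy $Q$, let $y_k\in T$ be the mean of $Y$ when $k$ paths come from $Q$ and the rest from $Q_0$. Mixtures of policies are policies, so for $0\le\epsilon\le1$,
$$\sum_k\binom Nk\epsilon^k(1-\epsilon)^{N-k}y_k=\epsilon\,\theta(Q)+O(\beta).\tag{8}$$

Taking $\epsilon=0$ gives $\|y_0\|\le\beta$. Taking $\epsilon=1/N$ and applying $\kappa$ shows that the corresponding weighted sum of the norms $\|y_k\|$ is $O(1/N)$.

Now take $\epsilon=\delta/N$ with $\delta=\sqrt{N\beta}$. For $k\ge2$, the weight in (8) is at most $4\delta^2$ times its value at $1/N$. Hence
$$N(1-\delta/N)^{N-1}y_1=\theta(Q)+O(N\beta/\delta+\delta)=\theta(Q)+O(\delta),$$
uniformly in $Q$. The left side is the mean under $Q$ of the bounded, $T$-valued function
$$\omega\mapsto N(1-\delta/N)^{N-1}\,\mathbb E_{Q_0}Y(\omega,\omega_2,\dots,\omega_N).$$
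By assumption, $\delta$ can be arbitrarily small. The next lemma finishes the proof. It is needed because cycles in the skeleton make $\Omega$ infinite.

**Lemma 5.** *If bounded $T$-valued estimates of one path can have arbitrarily small worst-case bias, then some bounded $T$-valued estimate of one path is unbiased.*

*Proof.* Write $\theta_u(Q)$ for the mean payoff of a policy started at node $u$. Let $L(u)$ consist of the vectors $y$ with the following property: for every $\epsilon>0$, some bounded $T$-valued function $Y$ of paths from $u$ satisfies
$$\sup_Q\|\mathbb E_QY-y-\theta_u(Q)\|\le\epsilon .$$
By hypothesis, $0\in L(\text{root})$. Clearly $L(u)+T\subseteq L(u)$. Every $y\in L(u)$ satisfies $y+\theta_u(Q)\in T$, so
$$\|y\|\le\kappa(y)+C.\tag{9}$$

**Step I: splitting at a transition.** We claim that for $y\in L(u)$ and any action $a$, there are $y_{u'}\in L(u')$ with $\sum_{u'}P(u'|u,a)y_{u'}=y$.

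Take an $\epsilon$-accurate $Y$, and let $Y_{u'}$ be its restriction to paths beginning with $a,u'$. Continuation policies can be chosen separately at different successors. Therefore $\mathbb E_QY_{u'}-\theta_{u'}(Q)$ varies with $Q$ by at most $2\epsilon/P(u'|u,a)$.

Choose one of its values for each successor. These vectors satisfy (9), and their weighted mean is within $\epsilon$ of $y$. They consequently stay bounded as $\epsilon\to0$. Any joint limit point proves the claim.

**Step II: reducing large vectors.** We claim that there is a constant $R$ such that each $y\in L(u)$ can be written as $y_0+t$, with $y_0\in L(u)$, $\kappa(y_0)\le R$ and $t\in T$.

Let $e_1,\dots,e_m$ generate $T$, normalized by $\kappa(e_i)=1$. After reordering,
$$y=\sum_i\lambda_ie_i+O(1),\qquad\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}=0 .$$
For any fixed $M$, a sufficiently large $\kappa(y)$ forces $\lambda_k\ge M(1+\lambda_{k+1})$ for some $k$. Let $F$ be the smallest face of $T$ containing $e_1,\dots,e_k$. Their sum $e$ lies in the relative interior of $F$.

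We need a linear map $\Pi$ that vanishes on $\operatorname{span}F$, maps $T$ into $T$, and has $z-\Pi z\in\operatorname{span}F$ for all $z$. To construct it, take a projection $\Pi_0$ with kernel $\operatorname{span}F$. Take also a linear function $\zeta$ that is zero on $F$ and positive on $T\setminus F$. Set
$$\Pi z=\Pi_0z+C_2\,\zeta(z)e .$$
For large $C_2$, every generator $e_i\notin F$ has $\Pi e_i\in e_i+F$, as required.

Put $y'=y-e_1$. Given an $\epsilon$-accurate estimate $Y$ for $y$, define
$$Y'=\Pi Y+(\mathrm{Id}-\Pi)(y'+x(\omega)).$$
Its mean is $y'+\theta_u(Q)+O(\epsilon)$. Its second term equals $\sum_{i\le k}\lambda_ie_i$ plus a vector of $\operatorname{span}F$ with norm $O(1+\lambda_{k+1})$. Since $e$ is relatively interior, this term lies in $F$ when $M$ is large. One $M$ works for all of the finitely many sets of generators.

Hence $Y'$ is $T$-valued and $y'\in L(u)$. Each such step lowers $\kappa$ by one, so repeating it proves the claim.

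**Step III: a bounded martingale.** Start with $y=0$ at the root, and maintain $y\in L(u)$ along the path. Fix a large constant $R'$.

If $\kappa(y)\le R'$, split $y$ by Step I. By (9), the successors are bounded in terms of $R'$.

If $\kappa(y)>R'$, write $y=y_0+t$ by Step II and split $y_0$ into vectors $y_{0,u'}$. These are bounded in terms of $R$. Use the successors
$$y_{u'}=y_{0,u'}+\Big(1-\frac{\kappa(y_{0,u'})-\kappa(y_0)}{\kappa(t)}\Big)t .$$
For $R'$ large enough, the coefficient of $t$ is nonnegative, so $y_{u'}\in L(u')$. The successors have mean $y$, and each satisfies $\kappa(y_{u'})=\kappa(y)$.

Thus $\kappa(y)$ stays bounded, and by (9) so does $y$. The process is a bounded martingale under every policy. If $y_{\rm end}$ is its terminal value, then $y_{\rm end}+x(\omega)$ is bounded, lies in $T$, and has mean $\theta(Q)$. ∎
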